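# Shallow Alternating Layered Variational Quantum Circuits Can Be Evaluated From a Size-Independent Number of Classical Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Layered Shadow Optimization (ALSO) evaluates the cost function of a variational quantum algorithm classically, from single-qubit Pauli measurements of the input state. For depth $d$ and $M$ local terms, its known sample complexity is proportional to $M^2 16^d$. In this work, we replace this product by a sum, $M^2+\mathcal O(dM(13/4)^{2d})$ for terms on distinct qubits, without changing the algorithm or restricting the input. For the standard local cost on $n$ qubits, the number of copies becomes independent of both $n$ and $d$ up to depth $0.29\log_2 n$. We show that $0.29$ cannot be raised to $0.32$. We also extend the guarantee to adaptive optimizers and to a class of global observables. Finally, we prove that no post-processing of Pauli shadows attains, for general light-cone observables, the rate $9^d$ that holds for Pauli strings.

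## Introduction

Variational quantum algorithms (VQAs) train a parameterized circuit by repeatedly estimating a cost function on a quantum device. Measurement destroys the input state, so the number of copies of that state is a central resource. A popular circuit family is the alternating layered ansatz, which avoids barren plateaus when the depth is logarithmic and the cost is local (Cerezo et al. 2021).

For such an ansatz $U(\boldsymbol\theta)$ of depth $d$, an $n$-qubit input $\rho$ and a sum $O=\sum_{i=1}^M O_i$ of $1$-local observables, the function of interest is

$$f_{\rho,O}(\boldsymbol\theta)=\operatorname{tr}\big(O\,U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger\big).$$

Basheer et al. (2022) introduced ALSO, which evaluates this function on classical shadows of $\rho$. With $w=\max_i\|O_i\|_\infty$, their main theorem gives $C$ evaluations with error $\epsilon$ and failure probability $\delta$ from

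$$\frac{4w^2}{\epsilon^2}\,M^2\,16^d\,\log\frac{2MC}{\delta}\tag{1}$$

copies. The proof estimates each term to precision $\epsilon/M$. Any argument of that form costs at least order $M^2 9^d$ with single-qubit measurements, because one term can spread into an arbitrary Pauli string on $2d$ qubits.

This work goes below that barrier by analyzing all the terms together. Specifically, we prove that the same algorithm needs only

$$\frac{4w^2}{\epsilon^2}\left(M^2+\frac43\,\kappa M\Big(\frac{13}{4}\Big)^{2d}\right)\log\frac{2C}{\delta}\tag{2}$$

copies. Here $\kappa\le M$ counts overlapping light cones, and $\kappa<4d$ when the terms act on distinct qubits. Our results strengthen the original guarantee in two respects:

1. *Fewer input state copies.* The bound (2) never exceeds (1). For a cost averaged over $n$ qubits, the factor $16^d$ becomes $1+\mathcal O(d\,(13/4)^{2d}/n)$. Over a range of logarithmic depths, a polynomial in $n$ is thus replaced by a constant.

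2. *A wider guarantee.* The original theorem concerns parameters fixed in advance, whereas an optimizer chooses them after seeing earlier estimates. In the same range of depths and at fixed precision, we answer polynomially many adaptive queries with $\mathcal O(\log^2 n)$ copies. We also treat smooth functions of $O$, which generally act on all the qubits.

We complement these results with lower bounds. They show that the second term of (2) is necessary with some base strictly larger than $9$ in place of $(13/4)^2=10.5625$. We do not determine the exact base.

## Related Works

The bound (1) rests on the variance bound $4^k\|B\|_\infty^2$ for Pauli shadows of a $k$-local observable $B$ (Huang, Kueng, and Preskill 2020; Sack et al. 2022). The first of these works also obtains $3^k$ for Pauli strings and a matching lower bound for single-qubit measurements. Our first lower bound adapts that argument to many terms. The best general bound for Pauli shadows that we know of is $(1+1/\sqrt2)^k\operatorname{tr}(B^2)$, reported in Senge (2026). It is sharp for the Hilbert–Schmidt norm and gives $(2+\sqrt2)^k\|B\|_\infty^2$. In comparison, we work directly with the operator norm and obtain $(13/4)^k$.

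West et al. (2026) proved that, for fermionic shadows, every homogeneous observable has the variance bound of a single monomial, up to a constant. Like ours, their proof applies positive maps to the square of the observable. Other works reduce the variance by optimizing the post-processing (Fischer et al. 2024; Caprotti, Morris, and Dakić 2026). Our second lower bound shows that no such optimization brings Pauli shadows down to $3^k$ in general.

That terms with disjoint supports carry uncorrelated shadow noise can be read from the second-moment formulas of Huang, Kueng, and Preskill (2020) and Hadfield et al. (2022). We establish a version for exponential moments that holds for entangled inputs, and combine it with the colouring method of Janson (2004). Our treatment of global observables uses the noise operator of a measurement (see Busch, Heinonen, and Lahti 2004). It is in the spirit of the near-commutativity of macroscopic observables (Ogata 2013).

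Huang et al. (2024) showed that shadow estimates can fail on adaptively chosen observables, and gave remedies based on adaptive data analysis (Dwork et al. 2015). Our adaptive protocol follows the established predict-and-update scheme (Hardt and Rothblum 2010; Aaronson et al. 2018), with one learner per light cone.

Copies can also be saved by using entangling measurements, either within a copy (Basheer et al. 2023) or across copies (Bădescu and O'Donnell 2021). All our upper bounds keep the single-qubit Pauli measurements of ALSO.

## Background

This section fixes notation and states the theorem that we improve. Logarithms are natural unless a base is shown, and $\|\cdot\|_1$ is the trace norm. We use Hoeffding's lemma: a random variable $Y\in[-a,a]$ satisfies $\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2a^2/2}$.

### Classical shadows using Pauli basis measurements

Write $\sigma_1,\sigma_2,\sigma_3$ for $X,Y,Z$. Measuring a qubit in a uniformly random Pauli basis gives an outcome $x=(j,s)\in\{1,2,3\}\times\{\pm1\}$. Its measurement operator and its shadow are

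$$E_x=\frac{I+s\sigma_j}{6},\qquad \hat\rho_x=\frac{I+3s\sigma_j}{2}.$$

On several qubits, $E_x$ and $\hat\rho_x$ are the corresponding tensor products. For an operator $B$ and a function $g$ of the outcome, put

$$\hat B(x)=\operatorname{tr}(B\hat\rho_x),\qquad \mathcal E(g)=\sum_x g(x)E_x .$$

The expectation of $g$ on input $\rho$ is $\operatorname{tr}(\rho\,\mathcal E(g))$. The following facts are immediate.

- The map $\mathcal E$ is linear and order preserving, $\mathcal E(1)=I$, and $\mathcal E(\hat B)=B$.
- If $g$ and $h$ depend on disjoint registers, then $\mathcal E(g)$ and $\mathcal E(h)$ act on those registers and $\mathcal E(gh)=\mathcal E(g)\mathcal E(h)$.
- If $B$ acts on $k$ qubits, then $\hat B$ depends only on their outcomes and $|\hat B|\le3^k\|B\|_\infty$. This is because a single-qubit shadow has eigenvalues $2$ and $-1$.

### Alternating Layered Shadow Optimization

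The ansatz acts on a ring of $n\ge 2d$ qubits, with $n$ even. Each of its $d$ layers consists of parameterized two-qubit blocks on neighbouring pairs, and the pairing shifts by one qubit between layers. Define

$$W_i(\boldsymbol\theta)=U(\boldsymbol\theta)^\dagger O_iU(\boldsymbol\theta),\qquad W=\sum_iW_i,$$

so that $f_{\rho,O}(\boldsymbol\theta)=\operatorname{tr}(\rho W)$. All but $d(d+1)/2$ blocks cancel in $W_i$. Hence $W_i$ acts on a fixed interval $A_i$ of $2d$ qubits, called its *light cone*, and $\|W_i\|_\infty\le w$ (Basheer et al. 2022, Lemma 1). Let

$$\kappa=\max_i\#\{j:A_j\cap A_i\neq\emptyset\},\qquad \Gamma=(13/4)^{2d}.$$

Clearly $\kappa\le M$. Each light cone is centred on a block of the last layer and meets the cones of at most $2d-1$ such blocks. So $\kappa<4d$ if the $O_i$ act on distinct qubits.

Given outcomes $x^{(1)},\dots,x^{(T)}$ from $T$ copies of $\rho$, ALSO returns

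$$\hat f_{\rho,O}(\boldsymbol\theta)=\frac1T\sum_{\ell=1}^T\hat W(x^{(\ell)}).$$

Once the shadows have been averaged on each light cone, an evaluation takes time $M2^{\mathcal O(d)}$.

**Theorem 1** (Basheer et al. 2022). *Let $\epsilon,\delta\in(0,1)$, and fix parameter tensors $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(C)}$. If $T$ is at least the quantity (1), then for every $\rho$,*

$$\operatorname{Prob}\Big(\big|\hat f_{\rho,O}(\boldsymbol\theta^{(c)})-f_{\rho,O}(\boldsymbol\theta^{(c)})\big|\le\epsilon\ \text{ for all }c\Big)\ge1-\delta.\tag{3}$$

Since $|f_{\rho,O}|\le Mw$, only $\epsilon\le Mw$ is of interest. We write $\eta=\epsilon/(Mw)$ for the relative precision.

## Self-Averaging in Alternating Layered Shadow Optimization

### Method

A shadow estimate fluctuates for two reasons. The observable has its own spread in the state $\rho$, which can be of order $M$ but does not grow with the depth. The random measurement adds noise that grows exponentially with the depth, but this noise averages out over disjoint light cones. Outcomes on different cones need not be independent, so we separate the two effects by operator inequalities that do not involve $\rho$.

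We begin with a single light cone.

**Lemma 1.** *Every operator $B$ on $k$ qubits satisfies $\mathcal E(|\hat B|^2)\le(13/4)^k\|B\|_\infty^2\,I$.*

*Proof.* We first treat one qubit in the presence of arbitrary auxiliary spaces. Write a linear map $B:\mathbb C^2\otimes\mathcal H\to\mathbb C^2\otimes\mathcal H'$ as

$$B=I\otimes B_0+\sum_{j=1}^3\sigma_j\otimes B_j.$$

Let $\Phi(B)$ be the block column whose six blocks are $\sqrt{E_{(j,s)}}\otimes(B_0+3sB_j)$. Summing over $j$ and $s$ gives

$$\Phi(B)^\dagger\Phi(B)=I\otimes\Big(B_0^\dagger B_0+3\sum_{j=1}^3B_j^\dagger B_j\Big)+\sum_{j=1}^3\sigma_j\otimes\big(B_0^\dagger B_j+B_j^\dagger B_0\big).$$

Put $\bar B=I\otimes B_0$ and

$$N=I\otimes\sum_{j=0}^3B_j^\dagger B_j=I\otimes\tfrac12\operatorname{tr}_{\mathbb C^2}(B^\dagger B).$$

Then $N\le\|B\|_\infty^2I$, and completing the square yields

$$\begin{aligned}\Phi(B)^\dagger\Phi(B)&=3N+\bar B^\dagger B+B^\dagger\bar B-4\bar B^\dagger\bar B\\&=3N+\tfrac14B^\dagger B-\big(2\bar B-\tfrac12B\big)^\dagger\big(2\bar B-\tfrac12B\big).\end{aligned}$$

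Therefore $\|\Phi(B)\|_\infty^2\le\frac{13}4\|B\|_\infty^2$.

Now let $B$ act on $k$ qubits and apply $\Phi$ to each qubit in turn. At every step, the other qubits and the block indices already created belong to the auxiliary spaces. For a single-qubit operator $b$, the blocks of $\Phi(b\otimes B')$ are $\hat b(x)\sqrt{E_x}\otimes B'$. By linearity, the final column $\Psi$ has blocks $\hat B(x)\sqrt{E_x}$, indexed by the $k$-qubit outcomes. Thus $\Psi^\dagger\Psi=\mathcal E(|\hat B|^2)$, while $\|\Psi\|_\infty^2\le(13/4)^k\|B\|_\infty^2$. ∎

The next lemma compares the shadow estimate of $W_i$ with a direct measurement of $W_i$.

**Lemma 2.** *If $t$ is real and $|t|\,9^dw\le3/4$, then $\mathcal E\big(e^{t\hat W_i}\big)\le e^{\frac23t^2\Gamma w^2}e^{tW_i}$.*

*Proof.* We have $|t\hat W_i|\le3/4$, and $e^u\le1+u+\frac23u^2$ for $|u|\le3/4$. By Lemma 1,

$$\mathcal E\big(e^{t\hat W_i}\big)\le I+tW_i+\tfrac23t^2\Gamma w^2I.$$

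Apply $1+u\le e^u$ to each eigenvalue of the right-hand side. ∎

### Sample complexity

We can now prove the main result.

**Theorem 2.** *Let $\rho$ be any $n$-qubit state, and let $O=\sum_{i=1}^MO_i$ with each $O_i$ $1$-local. For any $0<\epsilon\le Mw$, any $\delta\in(0,1)$ and any $C$ fixed parameter tensors, the ALSO estimates satisfy (3) whenever*

$$T\ \ge\ T_0(\epsilon,\delta,C):=\frac{4w^2}{\epsilon^2}\Big(M^2+\frac43\kappa M\Gamma\Big)\log\frac{2C}\delta .$$

*Proof.* Fix $\boldsymbol\theta$ and consider one copy of $\rho$. By greedy colouring, the terms can be split into $m\le\kappa$ nonempty classes $I_1,\dots,I_m$, each having pairwise disjoint light cones. Put $M_a=|I_a|$ and

$$H_a=\sum_{i\in I_a}W_i,\qquad Y_a=\hat H_a-\operatorname{tr}(\rho H_a).$$

Inequalities between positive semidefinite operators are preserved by tensor products. So for $|t|\,9^dw\le3/4$, Lemma 2 gives

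$$\mathcal E\big(e^{t\hat H_a}\big)=\prod_{i\in I_a}\mathcal E\big(e^{t\hat W_i}\big)\le e^{\frac23t^2\Gamma w^2M_a}\,e^{tH_a}.$$

Take the trace against $\rho$. The spectrum of $H_a$ lies in $[-M_aw,M_aw]$, so Hoeffding's lemma, applied to its spectral distribution, gives

$$\mathbb E\,e^{tY_a}\le\exp\Big(t^2w^2\big(\tfrac12M_a^2+\tfrac23\Gamma M_a\big)\Big).\tag{4}$$

To combine the classes, take the weights $\pi_a=\frac12(M_a/M+1/m)$. They sum to one, and $1/\pi_a$ is at most both $2M/M_a$ and $2\kappa$. Set

$$v=w^2\big(M^2+\tfrac43\kappa M\Gamma\big).$$

If $|\lambda|\le3/(8\kappa9^dw)$, then (4) applies with $t=\lambda/\pi_a$. Hölder's inequality gives

$$\mathbb E\,e^{\lambda\sum_aY_a}\le\prod_a\big(\mathbb E\,e^{\lambda Y_a/\pi_a}\big)^{\pi_a}\le\exp\Big(\lambda^2w^2\sum_a\frac{\frac12M_a^2+\frac23\Gamma M_a}{\pi_a}\Big)\le e^{\lambda^2v}.$$

The choices $\lambda=\pm\epsilon/(2v)$ are admissible, because $\epsilon\le Mw$ and $\Gamma\ge9^d$.

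The error $\hat f_{\rho,O}-f_{\rho,O}$ is the average of $T$ independent copies of $\sum_aY_a$. Markov's inequality therefore yields

$$\operatorname{Prob}\big(|\hat f_{\rho,O}(\boldsymbol\theta)-f_{\rho,O}(\boldsymbol\theta)|>\epsilon\big)\le2e^{-T\epsilon^2/(4v)}\le\delta/C.$$

A union bound over the $C$ tensors completes the proof. ∎

Since $\kappa\le M$ and $1+\frac43\Gamma\le16^d$ for every $d\ge1$, Theorem 2 improves on Theorem 1 including the constants. The proof uses only the sizes and overlaps of the light cones. It therefore holds for other block sizes, localities and geometries, with $2d$ replaced by the size of the largest cone.

A covering argument gives a guarantee for the whole landscape. Suppose the circuit is determined by $g$ two-qubit unitaries. In general $g=nd/2$, and $g=d$ if the blocks within each layer share their parameters.

**Corollary 1.** *There is a number $C_*$, with $\log C_*=\mathcal O(g(d+\log(1/\eta)))$, for which the following holds. If $T\ge T_0(\epsilon/2,\delta,C_*)$, then with probability at least $1-\delta$ the ALSO error is at most $\epsilon$ for all $\boldsymbol\theta$ simultaneously.*

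*Proof.* Changing every block by at most $r$ in operator norm changes each $W_i$ by at most $2d^2rw$. It therefore changes $\hat f_{\rho,O}-f_{\rho,O}$ by at most $2d^2rMw(9^d+1)$. For $r=\eta/(8d^29^d)$, this is at most $\epsilon/2$. The attainable tuples of blocks lie in the unit ball of a real normed space of dimension $32g$, so they contain an $r$-net of size at most $C_*=(3/r)^{32g}$. Apply Theorem 2 to this net. ∎

### Adaptive optimizers

Corollary 1 covers every optimizer, but without parameter sharing it brings back a factor of $n$. We can avoid this factor by limiting what the answers reveal about the shadows. The protocol is as follows.

1. Split the shadows into $K=\lceil12d/\eta^2\rceil$ equal batches and open the first. For each $i$, let $\omega_i$ be the maximally mixed state on $A_i$.
2. On a query $\boldsymbol\theta$, compute $h=\sum_i\operatorname{tr}(\omega_iW_i(\boldsymbol\theta))$ and the ALSO estimate $\hat f$ from the open batch. If $|\hat f-h|\le3\epsilon/4$, answer $h$.
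3. Otherwise, answer $\hat f$. With $s=\operatorname{sign}(\hat f-h)$ and $\lambda=\epsilon/(2Mw^2)$, replace each $\omega_i$ by the normalization of $\exp(\log\omega_i+s\lambda W_i(\boldsymbol\theta))$. Discard the open batch and open the next.

Each query still takes classical time $M2^{\mathcal O(d)}$.

**Theorem 3.** *Let $0<\epsilon\le Mw$, and suppose each batch has $\lceil T_0(\epsilon/4,\delta/K,C)\rceil$ shadows. For every $\rho$ and every optimizer making at most $C$ queries, each chosen from the earlier answers, all answers have error at most $\epsilon$ with probability at least $1-\delta$. The total number of copies is*

$$\mathcal O\left(\frac d{\eta^4}\Big(1+\frac{\kappa\Gamma}M\Big)\log\frac{2Cd}{\eta\delta}\right).$$

*Proof.* Fix the optimizer's randomness, and condition on the batches already discarded when a new batch is opened. Consider the queries the optimizer would make if every further answer were the current prediction $h$. This list has at most $C$ entries and is independent of the new batch. The queries actually made while the batch is open, including the last one, form a prefix of the list.

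By Theorem 2 and a union bound over the batches, with probability at least $1-\delta$ every computed $\hat f$ is within $\epsilon/4$ of the true value $f$. On this event all answers have error at most $\epsilon$, and each update satisfies $s(f-h)\ge\epsilon/2$.

It remains to show that the batches do not run out. Consider the sum of quantum relative entropies $\sum_iD(\rho_{A_i}\|\omega_i)$. It is nonnegative and is initially at most $2dM\log2$. By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and Hoeffding's lemma, an update changes its $i$th term by

$$-s\lambda\operatorname{tr}(\rho W_i)+\log\operatorname{tr}e^{\log\omega_i+s\lambda W_i}\le-s\lambda\big(\operatorname{tr}(\rho W_i)-\operatorname{tr}(\omega_iW_i)\big)+\tfrac12\lambda^2w^2.$$

The sum thus decreases by at least $\lambda\epsilon/2-M\lambda^2w^2/2=M\eta^2/8$. Hence there are at most $16d\log2/\eta^2<K$ updates. ∎

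### Global observables

When the measurement noise is small, a single shadow imitates an entire run of the circuit followed by a measurement of $O$. This lets us estimate functions of $O$ as well.

**Theorem 4.** *Let $\varphi:\mathbb R\to[-1,1]$ have the form $\varphi(u)=\int e^{itu}\,d\mu(t)$ for a finite complex measure $\mu$ with $L_\varphi=\int t^2\,d|\mu|(t)<\infty$. Fix $C$ parameter tensors and let $T\ge2\epsilon^{-2}\log(2C/\delta)$. For every $\rho$, with probability at least $1-\delta$, each of the tensors satisfies*

$$\left|\frac1T\sum_{\ell=1}^T\varphi\big(\hat W(x^{(\ell)})\big)-f_{\rho,\varphi(O)}(\boldsymbol\theta)\right|\le\epsilon+\tfrac12L_\varphi\,\kappa M\Gamma w^2 .$$

*Proof.* Let $V$ be the isometry given by the block column $(\sqrt{E_x})_x$. Let $\Lambda_i$ be block diagonal with blocks $\hat W_i(x)I$, and put $R_i=\Lambda_iV-VW_i$. Since $V^\dagger\Lambda_iV=W_i$, we have

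$$V^\dagger R_i=0,\qquad R_i^\dagger R_j=\mathcal E(\hat W_i\hat W_j)-W_iW_j.$$

The last expression vanishes when $A_i$ and $A_j$ are disjoint, and Lemma 1 gives $\|R_i\|_\infty^2\le\Gamma w^2$. So $R=\sum_iR_i$ satisfies $\|R\|_\infty^2\le\nu:=\kappa M\Gamma w^2$.

With $\Lambda=\sum_i\Lambda_i$, differentiating $e^{is\Lambda}Ve^{i(t-s)W}$ in $s$ gives

$$e^{it\Lambda}V-Ve^{itW}=i\int_0^te^{is\Lambda}R\,e^{i(t-s)W}\,ds.\tag{5}$$

The left-hand side therefore has norm at most $|t|\sqrt\nu$. Because $V^\dagger R=0$, the operator

$$V^\dagger e^{is\Lambda}R=\big(e^{-is\Lambda}V-Ve^{-isW}\big)^\dagger R$$

has norm at most $|s|\nu$. Multiplying (5) by $V^\dagger$ now shows that $\|\mathcal E(e^{it\hat W})-e^{itW}\|_\infty\le t^2\nu/2$. Integrating against $\mu$, we obtain

$$\|\mathcal E(\varphi(\hat W))-\varphi(W)\|_\infty\le L_\varphi\nu/2.$$

As $\varphi(W)=U^\dagger\varphi(O)U$, this bounds the bias. Hoeffding's inequality and a union bound control the sampling error. ∎

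### Lower bounds

A cost of order $M^2w^2/\epsilon^2$ is unavoidable for any measurement. For $O=w\sum_iZ_i$ and $U=I$, a mixture of $|0\cdots0\rangle$ and $|1\cdots1\rangle$ turns the task into estimating the bias of a coin. We now show that the second term of Theorem 2 is also needed, up to the value of its base.

**Theorem 5.** *Suppose the blocks can realize every two-qubit unitary. Let $O=\sum_{i=1}^MZ_{q_i}$ have pairwise disjoint light cones, and let $0<\epsilon\le M/5$ and $0<\delta\le1/8$. Consider a protocol, with arbitrary post-processing, that satisfies (3) for all inputs and all lists of $C$ tensors.*

*(a) Suppose it measures each qubit separately, with measurements chosen independently of the outcomes and of the tensors. Then for $C\le(3^d/2)^M$,*

$$T\ge\frac{M\,9^d}{50\,\epsilon^2}\log\frac C\delta.$$

*(b) Suppose it uses random Pauli basis measurements. Then, already for $C=1$ and with an absolute constant $c_0>0$,*

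$$T\ge c_0\,\frac{M\,(9.007)^d}{\epsilon^2}\log\frac1\delta.$$

*Proof.* Put $\beta=5\epsilon/M\le1$. We use two standard facts about probability distributions. First, $\mathrm{KL}(p\|q)\le\chi^2(p\|q)$. Second, if an event $\mathcal A$ has $p(\mathcal A)\ge1-\delta$, then data processing gives

$$\mathrm{KL}(p\|q)\ge(1-\delta)\log\frac1{q(\mathcal A)}-\log2.\tag{6}$$

(a) A two-qubit Clifford gate can map any non-identity Pauli operator to any other. Working backwards through the layers, we can therefore make $W_i$ equal to any of the $9^d$ strings in $\{X,Y,Z\}^{\otimes2d}$, independently for each $i$. Identify these strings with the cyclic group of order $9^d$.

At most $2^M3^{dM}$ words of length $M$ over this group agree with a given word in more than $M/2$ positions. A greedy choice thus gives $C$ words, any two of which agree in at most $M/2$ positions. Add the same uniformly random word to all of them. Call the results $P^{(1)},\dots,P^{(C)}$, and let $\boldsymbol\theta^{(c)}$ realize $P^{(c)}$. Define

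$$\rho_0=2^{-n}I,\qquad\rho_c=2^{-n}\prod_{i=1}^M\big(I+\beta P_i^{(c)}\big).$$

On input $\rho_c$, the cost is $5\epsilon$ at $\boldsymbol\theta^{(c)}$ and at most $5\epsilon/2$ at the other tensors. On input $\rho_0$, all costs vanish.

Let $\mathcal A_c$ be the event that $c$ is the only index whose estimate is at least $4\epsilon$. It has probability at least $1-\delta$ under $\rho_c$. Under $\rho_0$, these disjoint events have total probability at most $\delta$. By (6) and Jensen's inequality, the divergence of the data under $\rho_c$ from the data under $\rho_0$, averaged over $c$, is at least

$$(1-\delta)\log(C/\delta)-\log2\ge\tfrac12\log(C/\delta).$$

For an upper bound, condition on the choice of measurements and refine them to rank one. On one cone of one copy, the likelihood ratio is $1+\beta\prod_{l=1}^{2d}v_l(P_l)$. Here $v_l$ is the unit Bloch vector of the $l$th outcome, and $v_l(P_l)$ is its component along the $l$th letter of the string. The square of the product averages to $9^{-d}$ over a uniform string. So the mean $\chi^2$ divergence is $\beta^29^{-d}$.

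The cones and copies are independent, so their KL divergences add. Hence $TM\beta^29^{-d}\ge\frac12\log(C/\delta)$, which proves (a).

(b) For a positive definite state $\tau$ and a matrix $B$, define

$$F(\tau,B)=\sum_x\frac{|\operatorname{tr}(BE_x)|^2}{\operatorname{tr}(\tau E_x)}.$$

Both $F$ and the trace norm are multiplicative under tensor products. On two qubits, let

$$Q=\tfrac13(X+Y+Z)^{\otimes2},\qquad Q'=X\otimes X+Y\otimes Y+Z\otimes Z-Q,$$

$$\tau=\tfrac14\big(I+\tfrac12Q\big),\qquad B=\tfrac14\big(2I+34Q+i\sqrt{33}\,Q'\big).$$

A common rotation of the two qubits takes $Q$ to $Z\otimes Z$ and $Q'$ to $X\otimes X+Y\otimes Y$. Their joint eigenvalues are therefore $(1,0),(1,0),(-1,2),(-1,-2)$. The singular values of $B$ are $9,9,\frac{17}2,\frac{17}2$, so $\|B\|_1=35$.

For an outcome with bases $j,l$ and product of signs $s$,

$$\operatorname{tr}(\tau E_x)=\frac{1+s/6}{36},\qquad\operatorname{tr}(BE_x)=\frac{2+\frac{34}3s+i\sqrt{33}\,s\,(\delta_{jl}-\frac13)}{36}.$$

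The average of $(\delta_{jl}-\frac13)^2$ over the bases is $2/9$. Thus

$$F(\tau,B)=\frac12\left(\frac{1666/9}{7/6}+\frac{850/9}{5/6}\right)=136,\qquad\frac{\|B\|_1^2}{F(\tau,B)}=\frac{1225}{136}>9.007.$$

We next make the example Hermitian. Write $B^{\otimes m}=H_1+iH_2$ with $H_1,H_2$ Hermitian. One of the two, say $H$, has $\|H\|_1\ge35^m/2$, and both have $F(\tau^{\otimes m},\cdot)\le136^m$. On $b=2m+2$ qubits, put

$$\Delta_0=\frac H{\|H\|_1}\otimes\frac{Z\otimes Z}4,\qquad\tau_0=\tau^{\otimes m}\otimes\frac I4,\qquad G=\operatorname{sign}(H)\otimes Z\otimes Z,$$

with $\operatorname{sign}(0)=1$. Then $\operatorname{tr}(G\Delta_0)=\|\Delta_0\|_1=1$. Fix a constant $m$ large enough that

$$F(\tau_0,\Delta_0)\le\tfrac49(136/1225)^m\le(9.007)^{-b/2}.$$

The operator $G$ is a traceless Hermitian unitary. It is therefore conjugate to $Z^{\otimes b}$ by an alternating layered circuit on these $b$ qubits, of some constant depth $d_0$.

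Suppose $d>d_0$. Use the last $d-d_0$ layers to spread $Z_{q_i}$ into $Z^{\otimes2(d-d_0)}$. Use the first $d_0$ layers to turn $r=\lfloor2(d-d_0)/b\rfloor$ consecutive groups of $b$ qubits into copies of $G$. If $d\le d_0$, take identity blocks and $r=0$. In either case, $W_i$ is $G^{\otimes r}$ tensored with single-qubit factors $Z$ or $I$.

Let $\Delta$ be $\Delta_0^{\otimes r}$ tensored with the matching factors $Z/2$ or $I/2$. Let $\tau_1$ be $\tau_0^{\otimes r}$ tensored with maximally mixed qubits. Then

$$\operatorname{tr}(W_i\Delta)=\|\Delta\|_1=1,\qquad\operatorname{tr}\Delta=0,\qquad F(\tau_1,\Delta)=\mathcal O\big((9.007)^{-d}\big).$$

Both $\rho'=\frac12(\tau_1+|\Delta|)$ and $\rho''=\rho'+\frac\beta2\Delta$ are states. Since $\rho'\ge\tau_1/2$, the $\chi^2$ divergence of the outcomes of $\rho''$ from those of $\rho'$ is at most $\frac12\beta^2F(\tau_1,\Delta)$.

Place $\rho'$ on every cone, or $\rho''$ on every cone, with the remaining qubits maximally mixed. The two costs differ by $5\epsilon/2$, so the protocol distinguishes these inputs with error probability at most $\delta$. By (6), $TM\beta^2F(\tau_1,\Delta)\ge\log(1/\delta)$, which proves (b). ∎

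Taking the largest allowed $C$ in (a) restores a factor of $M$. So the saving in $M$ cannot hold uniformly over all parameters of the unrestricted ansatz, although Theorem 3 retains it for the queries of an adaptive optimizer.

## Applications

We now specialize the bounds to the two tasks studied by Basheer et al. (2022).

### The state preparation problem

Here the observable is $J=\frac1n\sum_{i=1}^n|0\rangle\langle0|_i$, so $M=n$, $w=1/n$ and $\kappa<4d$. By Theorem 2, it suffices to take

$$T\ge\frac4{\epsilon^2}\left(1+\frac{16\,d\,\Gamma}{3n}\right)\log\frac{2C}\delta.\tag{7}$$

For $d\le0.29\log_2n$ we have $d\Gamma/n\to0$, and the following hold.

- $C$ fixed evaluations need $\mathcal O(\epsilon^{-2}\log(2C/\delta))$ copies.
- At fixed $\epsilon$ and $\delta$, polynomially many adaptive evaluations need $\mathcal O(\log^2n)$ copies. The same number gives the entire landscape when each layer shares its parameters.
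- For a fixed smooth, compactly supported $\varphi$, the bias in estimating $\varphi(J)$ tends to zero. An example is a smoothed probability that at least $99\%$ of the output qubits read zero. The exact fidelity is not covered.

The range of depths is nearly optimal. In the proof of Theorem 5(a), take $C=1$ and $M=\lfloor n/2d\rfloor$. After the circuit, both inputs are maximally mixed outside the qubits $q_i$, so $f_{\rho,J}=\frac12+f_{\rho,O}/(2n)$. Estimating $f_{\rho,J}$ to precision $\epsilon\le1/(40d)$ with such measurements thus needs $\Omega(9^d/(nd\epsilon^2))$ copies. This is polynomial in $n$ at $d=\lceil0.32\log_2n\rceil$.

Table 1 compares the bounds at two depths.

| Bound | Depth factor | $d=\frac14\log_2n$ | $d=\log_2n$ |
|---|---|---|---|
| Theorem 1 | $16^d$ | $n$ | $n^4$ |
| Term by term, using Senge (2026) | $(2+\sqrt2)^{2d}$ | $n^{0.89}$ | $n^{3.54}$ |
| Limit of term-by-term estimation | $9^d$ | $n^{0.79}$ | $n^{3.17}$ |
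| **Theorem 2** | $1+d\Gamma/n$ | $1$ | $n^{2.40}$ |
| Lower bound | $1+9^d/(nd)$ | $1$ | $n^{2.17}$ |

*Table 1: Copies needed to evaluate $f_{\rho,J}$ with single-qubit measurements. Logarithmic factors and the dependence on precision are omitted, and exponents are rounded.*

### Quantum autoencoder

The local cost of the quantum autoencoder averages $|0\rangle\langle0|$ over a register of $n_B$ qubits, and its input is the mixed state of an ensemble. Our theorems make no assumption on the input, so (7) holds with $n_B$ in place of $n$. The number of ensemble samples is independent of the system size and the depth whenever $d\le0.29\log_2n_B$.

## Conclusion and Future direction

We showed that in ALSO the exponential cost of depth multiplies $M$ rather than $M^2$, and we lowered its base from $16$ to $169/16$. For costs averaged over many qubits, the overhead of using shadows then disappears up to a logarithmic depth. In that range, the same measurements also support adaptive optimizers and smooth global costs.

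Two questions remain open. The optimal base for Pauli shadows lies between $9.007$ and $10.5625$, and we do not know its value. Our adaptive protocol uses $\eta^{-4}$ copies in the relative precision, and it would be useful to reach $\eta^{-2}$ while keeping the saving in $M$.
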